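# The Effective Sample Size of Gaussian Dynamic Covariance Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a large covariance matrix changes smoothly over time, $n$ observations are said to be worth $n^{4/5}$ observations taken at a single time, and one expects more if the change is smoother. We ask how many independent observations at a given time can actually be generated from the data, up to a small total variation error. Every static procedure can be applied to such a sample. We determine this number up to constant factors for every dimension $p$. The observations are assumed independent and Gaussian. Their covariance matrix is well conditioned, has a bounded number of nonzero entries per row, and is $\beta$-Hölder in the Frobenius norm with a fixed constant, where $\beta\ge2$. At an interior time the answer is $n^{2\beta/(2\beta+1)}$ for $p\le n^{2\beta/(2\beta+1)}$, then $(n^{6\beta}/p^{2\beta-4})^{1/(4\beta+7)}$ up to $p=n^{7/5}$, and $n^{4/5}$ for all larger $p$. In the last regime additional smoothness does not help, even if the covariance matrix is a quadratic polynomial in time. At an end point the corresponding barrier is $n^{2/3}$, and it is reached at $p=n^{4/3}$.

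Key Words: *Dynamic covariance; Effective sample size; Higher-order kernel; Le Cam deficiency; Phase transition; Sparsity.*

## 1 Introduction

Most methods for large covariance matrices are designed for independent and identically distributed observations. Examples are thresholding (Bickel and Levina, 2008), its adaptive version (Cai and Liu, 2011) and sparse precision matrix estimation (Cai et al., 2011). In neuroimaging and finance, however, the covariance matrix moves while the data are collected, and only one observation is available for each of its values.

Chen and Leng (2016) studied this situation through dynamic covariance models (DCMs). They thresholded a kernel estimator and obtained the static convergence rate, uniformly over time, with $n$ replaced by $n^{4/5}$. They called this quantity the effective sample size. They also asked for dynamic versions of adaptive thresholding, rank-based estimation, precision matrix estimation, regression and classification. Such problems have been treated one at a time. See Zhou et al. (2010) and Chen et al. (2013) for precision matrices, Jiang et al. (2020) for classification, and Chen et al. (2019) and Yu et al. (2025) for several conditioning variables.

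These papers give convergence rates for particular estimators. They leave open the question behind them: how large a static sample can the dynamic sample replace, whatever is to be done with it? Classical smoothing theory suggests $n^{2\beta/(2\beta+1)}$ for a curve with $\beta$ derivatives. On that view, the exponent $4/5$ only reflects the use of a nonnegative kernel, and a kernel with negative weights should improve it.

We answer the question for sparse, well conditioned Gaussian DCMs that are smooth in the Frobenius norm. We define the effective sample size as the largest number of independent observations at the target time that can be generated from the data with small total variation error, and we find its order for all $p$. For $\beta>2$, the classical answer is correct exactly when $p=O(n^{2\beta/(2\beta+1)})$. Beyond this point the effective sample size decreases polynomially in $p$, until it reaches $n^{4/5}$ at $p=n^{7/5}$. Thus, in high dimensions, the exponent of Chen and Leng is a limit that no method of generating samples can exceed. Informally, a generated sample can put a negative weight on an observation, but only one of order $1/p$. We prove that larger negative weights are impossible, and we construct a polynomial-time sampler that attains this order.

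Our definition is an instance of the deficiency of Le Cam (1964). The closest earlier work is on sample amplification (Axelrod et al., 2020, 2024), where the input and the target have the same distribution. Bresler and Harbuzova (2025) transformed spiked covariance samples into spiked Wigner matrices, a task related to one step of our sampler. Le Cam comparisons for smoothly varying parameters are known in fixed dimension; see Grama and Nussbaum (1998) and Butucea et al. (2024). To our knowledge, neither the dependence on $p$ found here nor the barrier has been established before.

Section 2 defines the effective sample size and describes two samplers. Section 3 states the results, and Section 4 discusses their scope. The proofs are in the Appendix.

## 2 The Model and Methodology

Let $U_i=i/n$, and let $Y_i\sim\mathcal N(0,\Sigma(U_i))$, $i=1,\dots,n$, be independent vectors in $\mathbb R^p$. Random designs and unknown means are treated in Remark 4. Fix a target $u\in[0,1]$. Write $Q^N_\Sigma$ for the law of an $N\times p$ matrix with independent $\mathcal N(0,\Sigma)$ rows.

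A *sampler of size $N$* is a randomized map from $(Y_1,\dots,Y_n)$ to an $N\times p$ matrix $Z$. It may not use the unknown curve $\Sigma(\cdot)$. For a class $\mathcal U$ of curves, the *effective sample size* $N_\epsilon(u;\mathcal U)$ is the largest $N$ for which some sampler satisfies
$$\sup_{\Sigma(\cdot)\in\mathcal U}\mathrm{TV}\big(\mathcal L(Z),Q^N_{\Sigma(u)}\big)\le\epsilon ,$$
where TV denotes total variation distance. Any estimator, test or confidence set designed for $N$ static observations can be applied to $Z$. Each of its error probabilities then changes by at most $\epsilon$.

**The pairing sampler.** Let $0<u<1$. For $j=1,\dots,N$, put $i_-=\lfloor nu\rfloor+1-j$ and $i_+=\lfloor nu\rfloor+j$. Choose $w_j\in[0,1]$ with $w_jU_{i_-}+(1-w_j)U_{i_+}=u$, and take as the $j$-th row of $Z$
$$Z_j=\sqrt{w_j}\,Y_{i_-}+\sqrt{1-w_j}\,Y_{i_+}. \tag{1}$$
This cancels the linear term in the bias. Cancelling the quadratic term would require subtracting covariance matrices, which a fixed linear combination of observations cannot do.

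**The signed sampler.** We take a block of $N$ observations close to $u$ and a few blocks of $3m$ observations further away. Let $\Sigma_0$ be the average covariance matrix in the first block and $\Sigma_a$, $a\ge1$, the averages in the others. We choose weights $c_a$ of order $\theta$, some of them negative, so that
$$\Sigma_*=(1-\theta)\Sigma_0+\sum_{a\ge1}c_a\Sigma_a \tag{2}$$
approximates $\Sigma(u)$ to high order. The sampler has four steps.

1. Rotate each block at random. This makes its rows nearly independent and identically distributed. Call the rotated first block $X$.
2. Compute thresholded pilot estimates $\hat\Sigma_a$ from separate observations.
3. By regressions within block $a$, generate a copy $\Xi_a$ of $\frac12X\hat\Sigma_0^{-1}(\Sigma_a-\hat\Sigma_a)$ with added Gaussian noise whose law does not depend on $X$.
4. For suitable scalars $b_a$, a known matrix $R$ and a standard Gaussian matrix $G$, return
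$$Z=\sqrt{1-\theta}\,X+\sum_{a\ge1}b_a\Xi_a+GR^{1/2}. \tag{3}$$

The cross terms between $X$ and $\Xi_a$ may have either sign, and they supply the negative weights. The noise in $\Xi_a$ has variance of order $(N+p)/m$, which restricts $\theta$ to order $m/(N+p)$.

## 3 Theory

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The constants $M\ge2$, $s\ge2$, $\beta\ge2$ and $\epsilon\in(0,1/2)$ are fixed, and $\ell=\lceil\beta\rceil-1$.

**Regularity Conditions:**

(a) For every $t\in[0,1]$, the eigenvalues of $\Sigma(t)$ lie in $[1/M,M]$.

(b) For every $t$, each row of $\Sigma(t)$ has at most $s$ nonzero entries. Their positions may change with $t$.

(c) For all $t,t'$, we have $\|\Sigma^{(j)}(t)\|_F\le L$ for $1\le j\le\ell$, and $\|\Sigma^{(\ell)}(t)-\Sigma^{(\ell)}(t')\|_F\le L|t-t'|^{\beta-\ell}$.

Let $\mathcal U(\beta,L)$ be the class of curves satisfying (a)–(c). The first result is elementary and settles the case of two derivatives.

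**Theorem 1.** *[Transfer of static procedures] Let $0<u<1$.*

*(i) Assume only that $\Sigma(u)$ is positive definite and that $t\mapsto\Sigma(u)^{-1/2}\Sigma'(t)\Sigma(u)^{-1/2}$ is $L_0$-Lipschitz in the Frobenius norm. Let $N\le n\min(u,1-u)$ and $L_0N^2\le n^2$, and put $\omega=L_0^2N^5/n^4$. Then the sampler (1) satisfies, for every event $A$,*
$$\mathrm{TV}\big(\mathcal L(Z),Q^N_{\Sigma(u)}\big)\le\sqrt{\omega/8},\qquad P(Z\in A)\le e^{\omega/8}\,Q^N_{\Sigma(u)}(A)^{1/2}.$$

*(ii) If $1\le L=o(n^2)$, then $N_\epsilon(u;\mathcal U(2,L))\asymp(n^4/L^2)^{1/5}$, with constants that do not depend on $p$ or $L$.*

**Remark 1.** Part (i) also gives uniform results. Let $L_0$ be bounded over a compact subinterval of $(0,1)$, and let $\log p=o(n)$. We can take $N\asymp\{n^4\log(np)\}^{1/5}$ with $\omega\le8\log(np)$. Suppose that a static procedure fails with probability at most $(np)^{-4}$ under each $Q^N_{\Sigma(u)}$. Applied to (1), it then succeeds simultaneously at all design points of the subinterval with probability at least $1-1/p$.

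**Remark 2.** Part (ii) explains the use of the Frobenius norm with $L$ fixed: for $\beta=2$, the order $n^{4/5}$ is lost as soon as $L\to\infty$. If $O(p)$ entries vary and each has two bounded derivatives, one takes $L\asymp\sqrt p$, and the order is $(n^4/p)^{1/5}$ for $p=o(n^4)$.

Our main result describes what further smoothness is worth.

**Theorem 2.** *[Effective sample size in every dimension] Fix $\beta\ge2$, $L>0$ and $u\in[0,1]$. The following hold for all sufficiently large $n$ and all $p\ge1$, with constants that do not depend on $n$ or $p$. If $0<u<1$, then*
$$N_\epsilon(u;\mathcal U(\beta,L))\asymp\begin{cases}n^{2\beta/(2\beta+1)},& p\le n^{2\beta/(2\beta+1)},\\[2pt] \big(n^{6\beta}/p^{2\beta-4}\big)^{1/(4\beta+7)},& n^{2\beta/(2\beta+1)}\le p\le n^{7/5},\\[2pt] n^{4/5},& p\ge n^{7/5}.\end{cases}$$
*If $u\in\{0,1\}$, then*
$$N_\epsilon(u;\mathcal U(\beta,L))\asymp\begin{cases}n^{2\beta/(2\beta+1)},& p\le n^{2\beta/(2\beta+1)},\\[2pt] \big(n^{2\beta}/p^{\beta-1}\big)^{1/(\beta+2)},& n^{2\beta/(2\beta+1)}\le p\le n^{4/3},\\[2pt] n^{2/3},& p\ge n^{4/3}.\end{cases}$$

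There are no logarithmic factors. The upper bounds apply to all samplers, whereas the samplers that attain them use only polynomial-time linear algebra and thresholding. The case $u=1$ is the one relevant to forecasting.

Put $k=2$ if $0<u<1$ and $k=1$ otherwise. This is the highest order that a nonnegative kernel can have at $u$. The barrier in the last regime is already present in a very small model.

**Proposition 3.** *[The barrier for polynomial curves] In the setting of Theorem 2, let $p\ge n^{(3k+1)/(2k+1)}$. There are a constant $K$ and, for each large $n$, a known polynomial $\rho$ of degree $k$ with the following property. Every sampler of size $N\ge Kn^{2k/(2k+1)}$ has total variation error at least $0.9$ at some curve $I+\rho(t)B$ in $\mathcal U(\beta,L)$. Here $B$ has at most one nonzero entry per row, equal to $\pm1$.*

**Remark 3.** The barrier does not affect every task. Higher-order kernels still improve entrywise estimation of $\Sigma(u)$, and our pilot estimator uses them. The proof does, however, exhibit a task of principal component type that is affected.

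Take $0<u<1$, $p=\lfloor n^{7/5}\rfloor$ and $N=\lceil Kn^{4/5}\rceil$. The task is to choose $N$ linear combinations of the variables, given by the rows of a matrix $Z$ with $\|Z\|^2\le16p$ and squared column norms at most $2N$. Their total variance $\mathrm{tr}\{Z\Sigma(u)Z^T\}$ must exceed its value $\mathrm{tr}(ZZ^T)$ under independence by a certain positive constant. On the curves constructed for Proposition 3, a static sample of size $N$ succeeds with probability at least $0.95$ by returning itself. Every procedure based on the $n$ dynamic observations succeeds with probability at most $0.05$ on one of these curves.

**Remark 4.** Theorem 2 also holds when the $U_i$ are observed independent draws from a density bounded above and below on $[0,1]$. Divide $[0,1]$ into $\lceil n^{3/4}\rceil$ equal cells. With probability tending to one, every cell contains of order $n^{1/4}$ points. Moving the points within their cells changes the law of the responses by $O(n^{-1/2})$ in Kullback–Leibler divergence. Hence, up to an error $o(1)$, the random design generates a regular design of size $cn$ and is generated by one of size $Cn$.

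An unknown mean whose Euclidean Lipschitz constant is $o(\sqrt n)$ can be removed in the regular design, with error $o(1)$, by using $(Y_{2i}-Y_{2i-1})/\sqrt2$.

## 4 Discussion

For Gaussian DCMs satisfying (a)–(c), the statement that $n$ dynamic observations can replace $n^{4/5}$ static ones at an interior time holds, up to a constant factor, for every procedure and in every dimension. For $p\ge n^{7/5}$ it cannot be improved by assuming more derivatives. For $\beta>2$ and $p=o(n^{7/5})$ it can, by the amount given in Theorem 2.

Three questions remain. First, when $L$ grows with $p$ we have found the order only for $\beta=2$ and interior $u$. Second, the signed sampler uses sparsity in its pilot step and needs to know the class. Our upper bounds extend to dense matrices, but we do not claim that they remain attainable there when $\beta>2$ and $p=o(n^{7/5})$. Third, both samplers rely on normality and independence.

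## Appendix

We write $\|\cdot\|_q$ for the Schatten norm, so that $\|AB\|_F\le\|A\|_4\|B\|_4$. The letter $G$ denotes a matrix of independent standard normal variables, new at each appearance. Constants $c,C$ do not depend on $n$ or $p$. A sampler returns $0$ if one of its steps is undefined. We use Pinsker's inequality and the following facts.

(F1) The singular values of an $a\times b$ matrix $G$, $a\ge b$, lie within $\sqrt b+t$ of $\sqrt a$, except with probability $2e^{-t^2/2}$ (Davidson and Szarek, 2001).

(F2) If $S_1,S_2$ have eigenvalues in a fixed compact subset of $(0,\infty)$, the Kullback–Leibler divergence between $\mathcal N(\mu_1,S_1)$ and $\mathcal N(\mu_2,S_2)$ is at most $C(|\mu_1-\mu_2|^2+\|S_1-S_2\|_F^2)$.

(F3) If $\phi_A$ is the density of $\mathcal N(0,I+A)$ and $\|A\|,\|B\|<1$, then $\int\phi_A\phi_B/\phi_0=\det(I-AB)^{-1/2}$.

(F4) Fix $t\in[0,1]$, a parity, and an integer $q\ge1$ with $q/n$ small. Put $x_i=\pm(i-nt)/(2q)$, with the minus sign when $t>1/2$. For $a=1,\dots,\ell+1$, let $I_a$ consist of the $q$ indices of the given parity with $a<x_i\le a+1$. For any $\mu_0,\dots,\mu_\ell$ there are $c_a$ such that
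$$\sum_ac_a\,\frac1q\sum_{i\in I_a}x_i^j=\mu_j\quad(0\le j\le\ell),\qquad |c_a|\le C\max_j|\mu_j|.$$

To prove (F4), note that the average of a polynomial $f$ over $I_a$ is $(Sf)(a)$, where $Sf(x)$ averages $f(x+z)$ over $q$ fixed points $z\in(0,1]$. In the monomial basis, $S$ is triangular with unit diagonal and bounded entries. The matrix of the system is therefore a fixed Vandermonde matrix multiplied by a matrix with bounded inverse.

### A.1 Construction of the signed sampler

Random rotations are a standard way to generate Gaussian data from a Wishart matrix; see Dharamshi et al. (2025). We need to allow unequal covariance matrices, with an error that does not grow with $m$ or $p$. Han and Niles-Weed (2024) proved bounds of this kind for random permutations. Our proof uses the loop equations of random matrix theory (Collins et al., 2009).

**Lemma 4.** *Assume (a) and (c). Let $Y$ have $m\ge3$ independent rows with laws $\mathcal N(0,\Sigma(t_i))$, where the $t_i$ lie in an interval of length $h$. Let $\bar\Sigma$ be the average of the $\Sigma(t_i)$, and let $O$ be uniform on $SO(m)$ and independent of $Y$. Then $\mathrm{TV}(\mathcal L(OY),Q^m_{\bar\Sigma})\le Ch^2$.*

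*Proof.* If $f$ is $\Lambda$-Lipschitz on $SO(m)$ for the Frobenius norm, the logarithmic Sobolev inequality (Meckes, 2019, Chapter 5) gives
$$Ee^{f-Ef}\le e^{C\Lambda^2/m},\qquad E|f-Ef|\le C\Lambda/\sqrt m. \tag{4}$$

A *word* of length $j$ is a product of $j$ letters that alternate between the forms $D$ and $ODO^T$. Each letter has its own deterministic diagonal matrix $D$, with trace zero and $\|D\|\le1$. Let $e_j$ be the supremum of $E|\mathrm{tr}\,w|$ over words of length $j$. We first show that
$$e_j\le C4^j. \tag{5}$$

Clearly $e_1=0$. For odd $j\ge3$, merge the first and last letters under the trace. The product of their diagonal matrices is $cI+2D$, with $|c|\le1$ and $D$ as above. Hence $e_j\le e_{j-2}+2e_{j-1}$.

For even $j$, we may assume that the rotated letters occupy the even positions. Write $w=w_i'w_i''$, where $w'_i$ consists of the first $i$ letters. Let $\Omega=E_{ab}-E_{ba}$, where $E_{ab}$ is a matrix unit. Since $e^{t\Omega}O$ has the law of $O$, differentiation at $t=0$ gives
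$$E\sum_{i=1}^j(-1)^{i-1}w_i'\Omega w_i''=0.$$
Take the $(a,b)$ entry and sum over $a,b$:
$$E\sum_{i=1}^j(-1)^{i-1}\big\{\mathrm{tr}\,w_i'\ \mathrm{tr}\,w_i''-\mathrm{tr}(w_i'^{\,T}w_i'')\big\}=0 .$$
Every trace here is at most $m$ in absolute value, and $\mathrm{tr}\,w_j''=m$. Thus $|E\,\mathrm{tr}\,w|\le j+\sum_{i<j}e_i$. Moreover $\mathrm{tr}\,w$ is $j\sqrt m$-Lipschitz in $O$, so (4) bounds its mean absolute deviation by $Cj$. For either parity we obtain $e_j\le Cj+2\sum_{i<j}e_i$, which implies (5).

Now transform the rows by $\bar\Sigma^{-1/2}$. Their covariance matrices become $I+R_i$, with $\sum_iR_i=0$. The $m\times m$ diagonal matrix $D_{jj'}$ with entries $(R_i)_{jj'}$ has trace zero. Its norm is at most the integral of $|(\bar\Sigma^{-1/2}\Sigma'(t)\bar\Sigma^{-1/2})_{jj'}|$ over the interval. By Minkowski's inequality,
$$\varrho:=\Big(\sum_{j,j'}\|D_{jj'}\|^2\Big)^{1/2}\le MLh .$$
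We may assume $\varrho\le1/8$, since otherwise the claim is trivial.

Put $\mathcal R_O=\sum_{j,j'}OD_{jj'}O^T\otimes E_{jj'}$. Given $O$, the rotated data have covariance matrix $I+\mathcal R_O$. By (F3) and invariance, their $\chi^2$ divergence from $Q^m_I$ satisfies
$$1+\chi^2=Ee^{f(O)},\qquad f(O)=\sum_{q\ge1}\frac1{2q}\mathrm{tr}\{(\mathcal R_I\mathcal R_O)^q\}.$$
Here
$$\mathrm{tr}\{(\mathcal R_I\mathcal R_O)^q\}=\sum_{j_1,\dots,j_{2q}}\mathrm{tr}\big(D_{j_1j_2}\,OD_{j_2j_3}O^T\cdots OD_{j_{2q}j_1}O^T\big).$$
This is a combination of traces of words of length $2q$. Its coefficients sum to the trace of the $2q$-th power of the matrix $(\|D_{jj'}\|)$, which is at most $\varrho^{2q}$.

The term $q=1$ has mean zero because $E(ODO^T)=0$. By (5), $Ef\le C\varrho^4$. Also $f$ is $2\sqrt m\varrho^2$-Lipschitz. Hence (4) gives $\chi^2\le C\varrho^4$. □

Put $\tau=9/\sqrt m$. The next lemma uses the classical method for comparing linear normal experiments (Hansen and Torgersen, 1974).

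**Lemma 5.** *Let $\xi\in\mathbb R^r$ be centered Gaussian with covariance matrix at least $I/2$, and let $\zeta\mid\xi\sim\mathcal N(\Phi\xi,\Psi)$, with $\Phi$ and $\Psi$ unknown. Let $r\le m/16$, and let $A$ be a given $r\times r$ matrix with $\|A\|\le3$. From $m$ independent copies of $(\xi,\zeta)$ one can generate $A\Phi^T+\tau G\Psi^{1/2}$ with total variation error at most $2e^{-m/32}$.*

*Proof.* Let $V$ have the $\xi_i$ as rows. By (F1), $V^TV\succeq mI/8$ except with the stated probability. Then $W_1=A(V^TV)^{-1}V^T$ satisfies $W_1W_1^T\preceq\tau^2I$. Since $m-r\ge r$, there is an $r\times m$ matrix $W_2$ with $W_2V=0$ and $W_2W_2^T=\tau^2I-W_1W_1^T$. The matrix $W=W_1+W_2$ satisfies $WV=A$ and $WW^T=\tau^2I$. Applying it to the matrix with rows $\zeta_i$ gives the required law, conditionally on $V$. □

**Lemma 6.** *Let $N/m$ be smaller than a suitable absolute constant. Let $X$ be a given $N\times p$ matrix with $\|X\|\le\kappa$, and let $\Pi$ project onto its row space. Let $\Delta$ be unknown with $\|\Delta\|\le1/2$, and put $\Gamma=I+\Delta/2$. From $3m$ independent $\mathcal N(0,I+\Delta)$ vectors one can generate $X\Gamma+\kappa\tau G\Gamma^{1/2}$ with total variation error at most*
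$$C\{m\,\mathrm{tr}(\Pi\Delta^4)\}^{1/2}+Ce^{-cm}.$$

*Proof.* Choose orthonormal coordinates in which $X=X_1[I_r,0]$, where $r\le N$ is the rank of $X$. Partition $\Delta$ and $\Gamma$ accordingly. Split the observations into three batches of size $m$. If $y$ is an observation and $g$ is standard normal, then $(y+g)/\sqrt2\sim\mathcal N(0,\Gamma)$. We first generate
$$S=[S_1,S_2]=[I_r,0]\Gamma+\tau G\Gamma^{1/2}.$$

In the first batch, let $y^{(1)}$ be the first $r$ coordinates of an observation. Put $\xi=(y^{(1)}+g)/\sqrt2$ and $\zeta=\sqrt2\,y^{(1)}$. Gaussian conditioning gives $\zeta\mid\xi\sim\mathcal N(\tilde\Gamma\xi,\tilde\Gamma)$, where
$$\tilde\Gamma=(I+\Delta_{11})\Gamma_{11}^{-1}=\Gamma_{11}-\tfrac14\Delta_{11}^2\Gamma_{11}^{-1}.$$
Lemma 5 with $A=I$ generates $\tilde\Gamma+\tau G\tilde\Gamma^{1/2}$. By (F2), its divergence from $S_1=\Gamma_{11}+\tau G\Gamma_{11}^{1/2}$ is at most
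$$C(\tau^{-2}+r)\,\mathrm{tr}(\Delta_{11}^4)\le Cm\,\mathrm{tr}(\Pi\Delta^4).$$
The last step applies $(v^T\Delta v)^4\le v^T\Delta^4v$ to an orthonormal eigenbasis of $\Delta_{11}$.

Given $S_1$, the law of $S_2$ is that of $S_1\Phi^T+\tau G\Psi^{1/2}$, where $\Phi=\Gamma_{21}\Gamma_{11}^{-1}$ and $\Psi=\Gamma_{22}-\Phi\Gamma_{12}$. These are the regression parameters of $\mathcal N(0,\Gamma)$. By (F1), $\|S_1\|\le3$ except with probability $Ce^{-cm}$. So Lemma 5, applied to the second batch with $A=S_1$, generates $S_2$.

The third batch supplies an $N\times p$ matrix $G\Gamma^{1/2}$. We return $X_1S+\tau(\kappa^2I-X_1X_1^T)^{1/2}G\Gamma^{1/2}$. □

**Lemma 7.** *For every $C_0$ there is $\eta>0$ with the following property. Let $\Sigma_0,\dots,\Sigma_{\ell+1}$ be unknown, with eigenvalues in $[1/M,M]$ and $\|\Sigma_a-\Sigma_0\|\le\eta$. Let $\hat\Sigma_a$ be given symmetric matrices with $\|\hat\Sigma_a-\Sigma_a\|_4\le\delta\le\eta$. Suppose that $0<\theta\le1/2$ and*
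$$\sum_{a\ge1}c_a=\theta,\qquad |c_a|\le C_0\theta,\qquad N\le\eta m,\qquad\theta(N+p)\le\eta m .$$
*From independent samples $X\sim Q^N_{\Sigma_0}$ and $Q^{3m}_{\Sigma_a}$, $a\ge1$, one can generate $Q^N_{\Sigma_*}$, with $\Sigma_*$ as in (2), with total variation error at most*
$$C\delta^2\{mN/(N+p)\}^{1/2}+Ce^{-cN}.$$

*Proof.* Put
$$E_a=\Sigma_a-\hat\Sigma_a,\qquad \Delta_a=\hat\Sigma_a^{-1/2}E_a\hat\Sigma_a^{-1/2},\qquad X_a=X\hat\Sigma_0^{-1}\hat\Sigma_a^{1/2}.$$
The rows of $X_a$ are independent Gaussian vectors whose covariance matrix has eigenvalues in $[1/C,C]$. By (F1), $\|X_a\|\le\kappa:=C\sqrt{N+p}$ except with probability $Ce^{-cN}$.

The projection $\Pi_a$ onto the row space of $X_a$ has mean at most $\{CN/(N+p)\}I$. This is trivial for $p\le16N$. For $p>16N$, (F1) gives $\Pi_a\preceq CX_a^TX_a/p$ except with probability $2e^{-p/32}$, and the claim follows.

Transform sample $a$ by $\hat\Sigma_a^{-1/2}$ and apply Lemma 6 to $X_a$. Subtract $X_a$ from the output and multiply on the right by $\hat\Sigma_a^{1/2}$. With $v=\kappa^2\tau^2$, this generates, independently given $X$,
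$$\Xi_a=\tfrac12X\hat\Sigma_0^{-1}E_a+\sqrt v\,G(\hat\Sigma_a+E_a/2)^{1/2}. \tag{6}$$
By Jensen's inequality, the error averaged over $X$ is within the asserted bound. We may therefore assume that (6) holds exactly.

We have $v\theta\le C\eta$. For small $\eta$, the equation
$$\sqrt{1-\theta}\,b_a+vb_a^2/2=c_a \tag{7}$$
has a root with $|b_a|\le C\theta$. The known matrix $R=\sum_{a\ge1}(c_a-vb_a^2)\hat\Sigma_a$ satisfies $\|R-\theta\Sigma_0\|\le C\eta\theta$, so it is positive definite. Define $Z$ by (3), and put $\bar E=\sum_{a\ge1}b_aE_a$ and $W=\sqrt{1-\theta}\,I+\frac12\bar E\hat\Sigma_0^{-1}$. The rows of $Z$ are independent centered Gaussian vectors with covariance matrix
$$W\Sigma_0W^T+\sum_{a\ge1}vb_a^2(\hat\Sigma_a+E_a/2)+R. \tag{8}$$

Since $\hat\Sigma_0^{-1}\Sigma_0=I+\hat\Sigma_0^{-1}E_0$, the first term equals $(1-\theta)\Sigma_0+\sqrt{1-\theta}\,\bar E+R'$, where
$$R'=\tfrac12\sqrt{1-\theta}\,\big(\bar E\hat\Sigma_0^{-1}E_0+E_0\hat\Sigma_0^{-1}\bar E\big)+\tfrac14\bar E\hat\Sigma_0^{-1}\Sigma_0\hat\Sigma_0^{-1}\bar E .$$
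Thus $\|R'\|_F\le C\theta\delta^2$, and by (7) the matrix (8) equals $\Sigma_*+R'$. By (F2), the remaining error is at most $C\sqrt N\theta\delta^2$. This suffices because $N\theta^2\le mN/(N+p)$. □

**Lemma 8.** *Assume (a)–(c) and $p\le\bar p\le n^{7/5}$. From the observations with odd indices one can compute symmetric matrices $\hat\Sigma(U_i)$ such that, with probability at least $1-1/n$ for large $n$,*
$$\max_i\|\hat\Sigma(U_i)-\Sigma(U_i)\|_4^4\le C(\log n)^2(\bar p/n^2)^{2\beta/(2\beta+1)}.$$

*Proof.* Let $h=(\bar p/n^2)^{1/(4\beta+2)}$ and $q=\lceil nh\rceil$. At a design point $t$, apply (F4) with $\mu=(1,0,\dots,0)$ and put
$$\tilde\Sigma(t)=\sum_ac_aq^{-1}\sum_{i\in I_a}Y_iY_i^T.$$
By Taylor's formula, its bias has Frobenius norm at most $Ch^\beta$. By Bernstein's inequality, with the stated probability all entries at all design points are within $\lambda=C\sqrt{\log n/q}$ of their means.

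Let $\hat\Sigma(t)$ be the result of soft thresholding $\tilde\Sigma(t)$ at $\lambda$. The error in an entry is at most the absolute bias, plus $2\lambda$ if the true entry is nonzero. So the error matrix is the sum of a matrix of Frobenius norm at most $Ch^\beta$ and a matrix of operator norm at most $2s\lambda$. Its Schatten 4-norm is at most $Ch^\beta+2s\lambda p^{1/4}$. □

### A.2 Bounds for arbitrary samplers

Fix a smooth function $\chi$ with values in $[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. The first bound is the usual two-point argument.

**Lemma 9.** *If $h=(nL^2)^{-1/(2\beta+1)}$ lies in $[1/n,1]$, then $N_\epsilon(u;\mathcal U(\beta,L))\le Cnh$, where $C$ depends only on $\beta$ and $\epsilon$.*

*Proof.* Let $g=cLh^\beta=c(nh)^{-1/2}$. Consider the curves $I$ and $\{1+g\chi((t-u)/h)/\sqrt p\}I$. For small $c$, both belong to the class, and by (F2) the two laws of the data are within $(1-2\epsilon)/2$ in total variation.

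Under the two target laws, $\|Z\|_F^2$ has means that differ by $Ng\sqrt p$ and variances at most $8Np$. Their distance is therefore at least $1-64/(Ng^2)$. A sampler with error $\epsilon$ forces this to be at most $2\epsilon+(1-2\epsilon)/2$. Hence $N\le C/g^2$. □

The next lemma is the source of the dependence on $p$. We write $\rho^+$ and $\rho^-$ for the positive and negative parts of $\rho$.

**Lemma 10.** *There is an absolute constant $\gamma$ such that the following holds for all large $N$. Let $N\le p\le N^2$ and $\rho_0=\gamma/\sqrt{Np}$. Suppose that $\rho_1,\dots,\rho_n$ satisfy*
$$\sum_{i\ge1}\rho_i^+\le\sqrt{\frac Np},\quad\sum_{i\ge1}\rho_i^-\le\sqrt{\frac pN},\quad Np\Big(\sum_{i\ge1}\rho_i^2\Big)^6\le1,\quad Np^2\Big(\sum_{i\ge1}\rho_i^4\Big)^3\le1. \tag{9}$$
*Let $B$ range over the signed adjacency matrices of $d=\lfloor p/4\rfloor$ disjoint pairs in $\{1,\dots,p\}$. Then every sampler applied to independent $Y_i\sim\mathcal N(0,I+\rho_iB)$ has $\mathrm{TV}(\mathcal L(Z),Q^N_{I+\rho_0B})\ge0.9$ for some $B$.*

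*Proof.* Draw an ordered list $f_1,\dots,f_d$ of disjoint pairs and signs $\sigma_1,\dots,\sigma_d$ uniformly, and let $B$ be the resulting matrix. Put $F=Z^TZ$ and $T=\sum_e\sigma_eF_{f_e}$. Call $Z$ *regular* if $\|F\|\le16p$ and $\max_jF_{jj}\le2N$. We compare the probabilities of
$$\mathcal A=\{Z\text{ is regular and }T\ge\gamma\sqrt{Np}/10\}$$
under the target and under the sampler. The constants $c,C$ below do not depend on $\gamma$.

*Step 1: the target.* Under $Q^N_{I+\rho_0B}$, the matrix $Z$ is regular with probability tending to one, by (F1) and the $\chi^2$ tail bound. Also $ET=dN\rho_0\ge\gamma\sqrt{Np}/5$ and $\mathrm{var}(T)\le Np/2$. Hence $\mathcal A$ has probability at least $1-50/\gamma^2-o(1)$.

*Step 2: the likelihood.* Let $\nu=\sum_{i\ge1}\rho_i^2$, so that $\nu\le p^{-1/6}$. Let $y_j\in\mathbb R^n$ contain the $j$-th coordinates of the observations. The likelihood ratio of $B$ relative to $B=0$ is $\prod_e\Lambda^{\sigma_e}_{f_e}$. By Mehler's formula,
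$$\Lambda^\pm_{jj'}=\sum_{\alpha\in\mathbb N_0^n}(\pm1)^{|\alpha|}\rho^\alpha h_\alpha(y_j)h_\alpha(y_{j'}),$$
where $\rho^\alpha=\prod_{i\ge1}\rho_i^{\alpha_i}$ and the $h_\alpha$ are the orthonormal Hermite polynomials. Define a symmetric matrix $H$ with zero diagonal by
$$\tfrac12(\Lambda^+_{jj'}-\Lambda^-_{jj'})=\sum_{i\ge1}\rho_iY_{ij}Y_{ij'}+H_{jj'}. \tag{10}$$
Thus $H_{jj'}$ collects the terms with odd $|\alpha|\ge3$.

Condition on $B$. If $j$ and $j'$ are not paired, then $y_j$ and $y_{j'}$ are independent standard normal vectors. The terms with $|\alpha|=r$ then form a polynomial of degree $2r$ with $L^2$ norm at most $\nu^{r/2}$. By Gaussian hypercontractivity (Janson, 1997, Chapter 5), its $L^q$ norm is at most $(q-1)^r\nu^{r/2}$ for $q\ge2$. For fixed $q$ and large $p$ it follows that
$$\|\Lambda^\pm_{jj'}-1\|_{L^q}\le C_q\nu^{1/2},\qquad\|H_{jj'}\|_{L^q}\le C_q\nu^{3/2}. \tag{11}$$
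If $j$ and $j'$ are paired, their likelihood ratio has second moment $\prod_i(1-\rho_i^2)^{-1}\le2$ under independence. So (11) still holds, by the Cauchy–Schwarz inequality.

Expand $E\,\mathrm{tr}(H^4)$ over quadruples of indices. If the indices are distinct and no two are paired, orthonormality gives the contribution $\sum\rho^{4\alpha}$, summed over odd $|\alpha|\ge3$. This is at most $2(\sum_i\rho_i^4)^3$. There are $O(p^3)$ other quadruples, and each contributes $O(\nu^6)$ by (11) and Hölder's inequality. By (9), $E\|H\|_4^4\le Cp^2/N$.

We now use Markov's inequality, with $q=30$ in (11) and with $E|Y_i|^2=p$. With probability at least $0.96$, the data satisfy
$$\tfrac12\le\Lambda_f^\pm\le2\ \text{ for all }f,\qquad\|H\|_4\le C(p^2/N)^{1/4},\qquad\sum_{i\ge1}\rho_i^\pm|Y_i|^2\le100\,p\sum_{i\ge1}\rho_i^\pm. \tag{12}$$

*Step 3: positivity.* Fix data satisfying (12), a regular $Z$, and any $J\subset\{1,\dots,p\}$. The submatrix $F_{JJ}$ is positive semidefinite, with norm at most $16p$ and diagonal entries at most $2N$. Therefore
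$$-2N|Y_i|^2\le\sum_{j\ne j'\in J}F_{jj'}Y_{ij}Y_{ij'}\le16p|Y_i|^2. \tag{13}$$
The asymmetry of (13) is what limits negative weights. Since $F$ has rank at most $N$, we also have
$$|\mathrm{tr}(F_{JJ}H_{JJ})|\le\|F\|_{4/3}\|H\|_4\le16pN^{3/4}\|H\|_4 .$$
Combining these bounds with (9), (10) and (12) gives
$$\sum_{f\subset J}F_f(\Lambda_f^+-\Lambda_f^-)\le C\Big(p^2\sum_{i\ge1}\rho_i^++Np\sum_{i\ge1}\rho_i^-+p\sqrt{Np}\Big)\le Cp\sqrt{Np}. \tag{14}$$

*Step 4: the posterior.* The sampler sees only the data $Y$. So the posterior of the pairs and signs given $(Y,Z)$ is proportional to $\prod_e\Lambda_{f_e}^{\sigma_e}$. For $0\le\lambda\le(Np)^{-1/2}$, put $\psi(\lambda)=\log E(e^{\lambda T}\mid Y,Z)$. Let $E_\lambda$ denote expectation under the posterior tilted by $e^{\lambda T}$.

By symmetry, $\psi'(\lambda)=d\,E_\lambda(\sigma_1F_{f_1})$. Condition on the other $d-1$ pairs and their signs, and let $J$ be the set of indices they leave free. Then $|J|\ge p/2$ and
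$$\psi'(\lambda)=d\,E_\lambda\,\frac{\sum_{f\subset J}F_f(\Lambda_f^+e^{\lambda F_f}-\Lambda_f^-e^{-\lambda F_f})}{\sum_{f\subset J}(\Lambda_f^+e^{\lambda F_f}+\Lambda_f^-e^{-\lambda F_f})}.$$
We have $|\lambda F_f|\le2N/\sqrt{Np}\le2$, so the denominator is at least $cp^2$. By (14) and $\|F\|_F^2\le256Np^2$, the numerator is at most
$$Cp\sqrt{Np}+C\lambda\|F\|_F^2\le Cp\sqrt{Np}.$$
Hence $\psi'(\lambda)\le C\sqrt{Np}$, and so $\psi((Np)^{-1/2})\le C$. By Markov's inequality, $\mathcal A$ has posterior probability at most $e^{C-\gamma/10}$.

Under the sampler, the probability of $\mathcal A$ averaged over $B$ is therefore at most $0.04+e^{C-\gamma/10}$. For large $\gamma$ this is at most $0.05$, while the probability in Step 1 is at least $0.95$ for every $B$. □

### A.3 Proofs of the main results

**Proof of Theorem 1.** The rows (1) are independent. After transformation by $\Sigma(u)^{-1/2}$, the $j$-th row has covariance matrix $I+R_j$. Both of its design points are within $j/n$ of $u$, and the linear terms cancel. Hence $\|R_j\|_F\le L_0j^2/(2n^2)\le1/2$. By (F3),
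$$1+\chi^2=\prod_j\det(I-R_j^2)^{-1/2}\le\exp\Big(\sum_j\|R_j\|_F^2\Big)\le e^{\omega/4}.$$
Pinsker's inequality and the Cauchy–Schwarz inequality give (i). The lower bound in (ii) follows with $L_0=ML$, and the upper bound is Lemma 9. □

**Proof of Theorem 2.** Put $\alpha=2\beta/(2\beta+1)$ and $p_1=n^{(3k+1)/(2k+1)}$. Let $\bar p$ be the point of $[n^\alpha,p_1]$ nearest to $p$. Define $N_*$ and $m_*$ by
$$m_*^{k+1}=N_*^k\,\bar p,\qquad\sqrt{N_*}\,(N_*/m_*)^k(m_*/n)^\beta=1. \tag{15}$$
Then $N_*^{2k\beta+3k+1}=n^{2\beta(k+1)}/\bar p^{\,2\beta-2k}$, so $N_*$ is the order asserted in the theorem.

At $\bar p=n^\alpha$ we have $N_*=m_*=n^\alpha$. At $\bar p=p_1$ we have $N_*=n^{2k/(2k+1)}$ and $m_*=n$. Both $\log N_*$ and $\log m_*$ are affine in $\log\bar p$, so inequalities between monomials need only be checked at these two ends. In particular,
$$n^{2k/(2k+1)}\le N_*\le m_*\le\min(n,\bar p),\qquad\bar p\le N_*^{(3k+1)/(2k)}. \tag{16}$$

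*Lower bound.* Let $c_1$ be a small constant. If $m_*\ge c_1n$, then (15) gives $N_*\le Cn^{2k/(2k+1)}$. For $k=2$, Theorem 1(i) attains this order. For $k=1$, return the $N$ observations nearest to $u$. By (F2) the error is at most $CN^{3/2}/n$, which suffices.

Now let $m_*<c_1n$, so that $p\le\bar p$. Put
$$m=\lceil m_*\rceil,\qquad N=\lfloor c_1N_*\rfloor,\qquad\theta=(N/m)^k.$$
Let $I_1,\dots,I_{\ell+1}$ be the blocks of even indices in (F4), with $t=u$ and $q=3m$. Let $I_0$ consist of the $N$ even indices nearest to $nu$. The blocks are disjoint.

For $1\le j\le\ell$, the average $\bar x_j$ of $x_i^j$ over $I_0$ is at most $\theta$ in absolute value. For $j\ge k$, this holds because $|x_i|\le N/m$. For $j=1$ and $k=2$, it holds because $|\bar x_1|\le1/m$ and $N^2\ge m$ for large $n$.

Apply (F4) with $\mu_0=\theta$ and $\mu_j=-(1-\theta)\bar x_j$. This gives weights $c_a$ with $\sum_ac_a=\theta$ and $|c_a|\le C_0\theta$. Let $\Sigma_a$ be the average of $\Sigma(U_i)$ over $I_a$. The combination (2) reproduces polynomials of degree at most $\ell$. By Taylor's formula and $\beta\ge k$,
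$$\|\Sigma_*-\Sigma(u)\|_F\le C\{(N/n)^\beta+\theta(m/n)^\beta\}\le C\theta(m/n)^\beta .$$
By (F2) and (15), the distance between $Q^N_{\Sigma_*}$ and $Q^N_{\Sigma(u)}$ is at most $Cc_1^{k+1/2}$.

Rotate the blocks independently. By Lemma 4, they become the samples required in Lemma 7, up to an error $Cc_1^2$. Let $\hat\Sigma_a$ be the average over $I_a$ of the estimates in Lemma 8. These matrices are independent of the blocks, and we condition on them. With probability at least $1-1/n$, they satisfy the assumption of Lemma 7 with
$$\delta^4=C(\log n)^2(\bar p/n^2)^\alpha .$$
The other assumptions hold for small $c_1$, since $\|\Sigma_a-\Sigma_0\|\le Cc_1$, $N\le c_1m$, and $\theta(N+p)\le2\theta\bar p\le2c_1^km$ by (15).

It remains to bound the error in Lemma 7. Either $p=\bar p$ or $\bar p=N_*$. In both cases $mN/(N+p)\le2m_*N_*/\bar p$. At the two ends of the range of $\bar p$, the monomial $(m_*N_*/\bar p)(\bar p/n^2)^\alpha$ equals
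$$n^{-\alpha(1-\alpha)}\qquad\text{and}\qquad n^{\{k-\alpha(k+1)\}/(2k+1)} .$$
Both exponents are negative because $4/5\le\alpha<1$. So the error in Lemma 7 tends to zero uniformly in $p$. The total error is at most $Cc_1^{3/2}+o(1)$, which is below $\epsilon$ for small $c_1$.

*Upper bound.* Let $K\ge4\gamma$ be a large constant and put $N=\lceil KN_*\rceil$. If $\lfloor\bar p\rfloor<N$, then $m_*\le\bar p\le2KN_*$, and (15) gives $N_*\ge cn^\alpha$. Lemma 9 then proves the claim.

Otherwise $\bar p>n^\alpha$, so $p\ge\bar p$. A sampler in dimension $p$ yields one in any smaller dimension: append independent standard normal coordinates to the data and delete them from the output. We may thus work in dimension $p=\lfloor\bar p\rfloor$, keeping $\bar p$, $N_*$ and $m_*$ unchanged. By (16), $N\le p\le N^2$.

Let $\rho_0=\gamma/\sqrt{Np}$ and $r=N/(4\gamma)\ge N_*$. Define
$$\rho(t)=\rho_0\Big\{1-\Big(\frac{n|t-u|}{r}\Big)^k\Big\}\,\chi\Big(\frac{n(t-u)}{m_*}\Big). \tag{17}$$
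This function is smooth on $[0,1]$, because $t-u$ does not change sign when $k=1$. It satisfies $\rho(u)=\rho_0$. It has the form $\bar\rho\,f(n(t-u)/m_*)$, where $\bar\rho=\rho_0(m_*/N_*)^k$, $|f|\le4$, and every derivative of $f$ is bounded independently of $n$, $p$ and $K$.

For the matrices $B$ of Lemma 10, $\|B\|_F\le\sqrt p$. By (15),
$$\sqrt p\,\bar\rho\le\gamma K^{-1/2}(m_*/n)^\beta .$$
Since $m_*\le n$, all the curves $I+\rho(t)B$ belong to $\mathcal U(\beta,L)$ when $K$ is large.

We verify (9) for $\rho_i=\rho(U_i)$. At most $2r+1\le N/\gamma$ of these numbers are positive, and none exceeds $\rho_0$. This gives the first condition. At most $5m_*$ of them are nonzero. Hence, by (15),
$$\sum_i\rho_i^-\le5m_*\rho_0(2m_*/r)^k=5\rho_0\,\bar p\,(2N_*/r)^k\le10\gamma(8\gamma/K)^k\sqrt{p/N},$$
which gives the second condition for large $K$.

Put $\bar\nu=80m_*\bar\rho^{\,2}$. Then $\sum_i\rho_i^2\le\bar\nu$ and $\sum_i\rho_i^4\le\bar\nu^2/m_*$. Moreover $\bar\nu\le CK^{-1}(m_*/N_*)^{2k+1}/\bar p$. By (15),
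$$Np\,\bar\nu^6\le CK^{-5}\times\begin{cases}\bar p^{\,5}/N_*^9,&k=2,\\ \bar p^{\,4}/N_*^8,&k=1.\end{cases}$$
By (16), $\bar p\le N_*^{7/4}$ for $k=2$ and $\bar p\le N_*^2$ for $k=1$. So the last factor is at most one, and the third condition holds for large $K$. The fourth follows from the same bound, because $m_*^3\ge\bar p\ge p$.

By Lemma 10, every sampler of size $N$ has error at least $0.9$ on the class. The same is true of larger samplers, since rows can be discarded. □

**Proof of Proposition 3.** Here $\bar p=p_1$ and $m_*=n$, and $\lfloor\bar p\rfloor\ge\lceil KN_*\rceil$ for large $n$. The cutoff in (17) equals one on $[0,1]$, so $\rho$ is a polynomial of degree $k$. The last part of the preceding proof gives the claim. On these curves,
$$\mathrm{tr}\{Z\Sigma(u)Z^T\}-\mathrm{tr}(ZZ^T)=2\rho_0T.$$
Thus the event $\mathcal A$ of Lemma 10 is exactly success in the task of Remark 3, with the constant $\gamma^2/5$. □
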